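\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Price of Corruption in Federated Q-Learning:\\ Nearly Matching Bounds for Every Corruption Model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax error of federated Q-learning under every corruption model, up to polylogarithmic factors in the error and in the number of faults. A corruption model is an arbitrary family of sets of samples that a fault can falsify, such as agents, overlapping groups of agents, or time windows. Coverage of the state-action space may also be arbitrary. The error is governed by one quantity, the \emph{width} of the model: the smallest fluctuation of a family of weighted averages such that every corruptible set is avoided by one of them. A min-max aggregation rule attains this error, with the optimal dependence on the horizon, against an omniscient adversary. Our main result is the converse, which holds even if the adversary picks its samples before any data are drawn. It rests on a reduction showing that any model of large width can imitate independent contamination, however dependent its faults are. As a consequence, and up to the same factors, the corruption bias vanishes exactly when the adversary cannot corrupt a \emph{random} subset of the data.
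\end{abstract}

\section{Introduction}
In federated reinforcement learning (FRL), $N$ agents collect $T$ samples each from a Markov decision process (MDP) and pool what they learn through a server. Pooling reduces variance, but it exposes the server to false reports. Maity and Mitra~\cite{MM} asked which effect prevails. When a fraction $\varepsilon$ of the agents is adversarial, they estimate the optimal $Q$-function at rate $1/\sqrt{NT}+\varepsilon/\sqrt T$, and they prove that the second term is necessary. This bias vanishes as $T$ grows. If the same fraction of individual \emph{samples} is corrupted, the bias never vanishes~\cite{ZCZS}.

The amount of corrupted data therefore does not determine the damage. The pattern matters too, and many patterns fit neither model. Agents share software and networks, so they fail in overlapping groups. Attackers move between agents, and an outage can affect everyone at once. Each pattern has so far needed its own estimator and its own lower bound. We ask the general question: \emph{which property of a corruption model determines its price?}

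\textbf{Our Contributions.} Write $H=1/(1-\gamma)$ for the effective horizon and $\bar R$ for the reward bound.

$\bullet$ \textbf{One algorithm for all models.} We attach a width $\omega$ to every corruption model and coverage pattern, and give an algorithm with error $\widetilde{\mc O}(\bar RH^2\omega)$ (Theorem~\ref{thm:upper}).

$\bullet$ \textbf{A converse for all models.} No estimator beats the width, up to polylogarithmic factors in the error and in the number of faults (Theorem~\ref{thm:lower}). No independence, symmetry or size condition is placed on the corruptible sets. This is our main result.

$\bullet$ \textbf{A criterion for vanishing bias.} Whether the bias vanishes is decided by the largest density at which a random set of samples can be corrupted (Theorem~\ref{thm:vanish}).

$\bullet$ \textbf{Explicit rates.} The upper and lower bounds of~\cite{MM} scale as $H^{5/2}$ and $H$. In their model, both of ours scale as $H^{3/2}$. We also obtain vanishing bias in models where no agent is honest, and a full linear speedup in models where a constant fraction of the agents is adversarial (Corollary~\ref{cor:entropy}).

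\textbf{Related Work.} The rate $\varepsilon/\sqrt T$ originates in distributed supervised learning~\cite{Yin} and learning from untrusted batches~\cite{QV}. It was brought to FRL in~\cite{CZZWZ,MM0,MM}, where~\cite{CZZWZ} allows unequal batches. Corrupted sets that change over time appear in~\cite{Jad}, and sample-dependent corruption rates in~\cite{CLC}. Each of these works treats one family of models. The standard lower bound~\cite{CGR,Yin,MM} corrupts agents or samples independently, which a general model does not permit.

Arbitrary families of corruptible players were studied in cryptography by Hirt and Maurer~\cite{HM}. Their condition that no two corruptible sets cover all players reappears here as finiteness of the width. We know of no earlier statistical rates at this level of generality. Blanc and Valiant~\cite{BV} prove that adaptive and oblivious adversaries are equivalent for corruptions defined by a per-sample cost. Our theorems give a related comparison for arbitrary families of sets.

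Our aggregation rule is a weighted form of resilience~\cite{SCV}. The variance argument and the two-state MDP follow~\cite{AMK}. The converse draws on four known ideas: duality between tests and spread measures~\cite{Tal,DGLN}, containers~\cite{BMS,ST}, decomposition of a measure by conditioning~\cite{RT,Austin}, and the insider who trades without creating visible drift~\cite{Back}.

\section{Background and Problem Formulation}
\textbf{MDP Model.} The MDP has finite spaces $\mc S,\mc A$ with $|\mc S|\ge2$, random rewards in $[-\bar R,\bar R]$, and discount factor $\gamma\ge3/4$. We write $x=(s,a)$ for a state-action pair, $\mc T^*$ for the Bellman optimality operator, and $Q^*$ for its fixed point. The letters $c,C$ denote positive universal constants.

\textbf{Our setting.} A \emph{slot} is an agent together with a time step. Let $\Omega=[N]\times[T]$ be the set of slots, ordered by time and then by agent. Put
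\[
n=NT,\qquad \ell=\lceil\log_2(256\,nH)\rceil\ge10 .
\]
Slot $j$ draws a pair $x_j$ from a known distribution $\lambda_j$, and then a reward $r_j$ and a next state $s'_j$ from the MDP. Slots are independent. The $\lambda_j$ are arbitrary and are held fixed as the MDP varies. This includes the asynchronous i.i.d.\ sampling of~\cite{MM}, with full or partial coverage, as well as generative models.

\textbf{Adversary Model.} A \emph{corruption model} is a nonempty family $\Z$ of subsets of $\Omega$ that is closed under taking subsets. Its members are the sets that one fault can falsify. The model with $k$ faults is
\[
\Z^k=\{B_1\cup\dots\cup B_k:\ B_1,\dots,B_k\in\Z\},\qquad \Z^0=\{\emptyset\}.
\]
For example, if one fault takes over one agent, then $\Z^{\varepsilon N}$ is the usual Byzantine model. We consider two adversaries.
\begin{itemize}
\item A \emph{strong} adversary for $\Z$ sees all the data and then picks $B\in\Z$. It controls everything reported about the slots in $B$, and may lie differently in every round.
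\item A \emph{weak} adversary for $\Z$ draws $B\in\Z$ independently of the data. It goes through the slots in order and may overwrite those in $B$, using only its own randomness and the earlier reports.
\end{itemize}
Our upper bounds hold against the strong adversary. Our lower bounds use the weak one and give the server all the reported raw data.

\begin{problem}
Given $(\lambda_j)$ and a corruption model, find the smallest error $\|\widehat Q-Q^*\|_\infty$ that can be guaranteed for all MDPs.
\end{problem}

\textbf{Challenges.} Trimming needs a majority of clean reports, but here every agent may hold corrupted samples. The converse is harder. In a general model, the fact that a few slots are corrupted can determine which others are. Lies then leave correlations in the data, and the server may use any statistic to find them. An attack must remove all these correlations while editing only a corruptible set.

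\section{Robust Federated $Q$-Learning for a General Corruption Model}
$\blacksquare$ \textbf{Avoiding Weights.} Fix a pair $x$. If the server knew the corrupted set $B$, it would average the samples outside $B$. A \emph{weight scheme} prepares such an average for each possibility. It assigns to every $B\in\Z$ a vector $w_B\in[0,\infty)^\Omega$ that vanishes on $B$ and satisfies $\sum_jw_{B,j}\lambda_j(x)=1$.

\begin{definition}[Width]\label{def:width}
Let $\zeta$ range over random vectors with independent, centered coordinates such that $|\zeta_j|\le1$ and $\E\zeta_j^2\le\lambda_j(x)/H$. Define
\begin{equation}\label{eq:width}
\omega_x(\Z)=\min_{w}\Big\{\sup_\zeta\ \E\max_{B\in\Z}|\ip{w_B}{\zeta}|+\max_{B\in\Z}\|w_B\|_\infty\Big\},\qquad \omega(\Z)=\max_x\omega_x(\Z).
\end{equation}
The minimum is over weight schemes, and is $\infty$ if there is none.
\end{definition}
The objective is convex and coercive in $w$, so the minimum is attained. It does not involve the unknown MDP.

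$\blacksquare$ \textbf{Min-Max Aggregation.} For each $x$, the server fixes an optimal scheme for $\Z^2$. In round $k$, slot $j$ reports $x_j$ and the target $Y_{j,k}=r_j+\gamma\max_aQ_k(s'_j,a)$. With $0/0=0$, the server computes
\begin{equation}\label{eq:update}
d_{A,k}(x)=\frac{\sum_jw_{A,j}\one\{x_j=x\}Y_{j,k}}{\sum_jw_{A,j}\one\{x_j=x\}}\quad(A\in\Z^2),\qquad
Q_{k+1}(x)=\min_{B\in\Z}\max_{B'\in\Z}d_{B\cup B',k}(x).
\end{equation}

\begin{algorithm}[h]
\caption{\texttt{Min-Max Fed-Q}}\label{alg}
\begin{algorithmic}[1]
\State Set $Q_0=0$ and $K=\lceil H\log(nH)\rceil$.
\For{$k=0,\dots,K-1$}
\State Broadcast $Q_k$, collect the reports, and compute $Q_{k+1}$ by~\eqref{eq:update}.
\EndFor
\State \Return $\widehat Q$, the table $Q_K$ clipped to $[-\bar RH,\bar RH]$. (If $\omega(\Z^2)=\infty$, return $0$.)
\end{algorithmic}
\end{algorithm}

\textbf{Key Messages.} Either $B$ or $B'$ in~\eqref{eq:update} can be taken to be the true corrupted set. So the update always lies between two averages of clean data, although the server never learns which data are clean. If only whole agents fail and each agent has one sampling law, convexity lets us take the weights constant within each agent. An agent then sends one count and one average per pair.

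\section{Main Results}
\begin{theorem}[Finite-time rate]\label{thm:upper}
For every $(\lambda_j)$, every $\Z$, every MDP and every strong adversary for $\Z$, with probability at least $1-\delta$ the output of Algorithm~\ref{alg} satisfies
\[
\|\widehat Q-Q^*\|_\infty\le C\bar RH^2\,\omega(\Z^2)\log(2|\mc S||\mc A|/\delta).
\]
\end{theorem}

\begin{theorem}[Fundamental lower bound]\label{thm:lower}
Let $m=90\ell^3$. For every $(\lambda_j)$, every $\Z$ and every estimator $\widehat Q$, there are an MDP and a weak adversary for $\Z^m$ such that, with probability at least $1/4$,
\[
\|\widehat Q-Q^*\|_\infty\ge c\,\ell^{-6}\,\bar R\,\min\{H,\ H^2\omega(\Z)\}.
\]
\end{theorem}

\textbf{Discussion.} Let $\mathsf{Err}(k)$ be the minimax error, at confidence $0.9$, under $k$ faults from an arbitrary family $\Z$. For either adversary, the two theorems give
\begin{equation}\label{eq:sandwich}
\widetilde\Omega\big(\bar R\min\{H,H^2\omega(\Z^{\lfloor k/m\rfloor})\}\big)\ \le\ \mathsf{Err}(k)\ \le\ \widetilde{\mc O}\big(\bar R\min\{H,H^2\omega(\Z^{2k})\}\big).
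\end{equation}
Up to these factors, the server gains nothing from statistics other than weighted averages. Likewise, the adversary gains nothing by seeing the data before it chooses what to corrupt.

A simple bound on the width covers many models.

\begin{corollary}[Size and entropy]\label{cor:entropy}
Suppose that each pair $x$ has a set $G$ of slots on which $\lambda_j(x)\ge\lambda$. Suppose also that every $B\cap G$, $B\in\Z$, lies in one of at most $e^D$ subsets of $G$ of size at most $\varphi|G|$, where $\varphi<1/2$. These parameters may depend on $x$. Then, with probability at least $1-\delta$,
\[
\|\widehat Q-Q^*\|_\infty\le\max_x\frac{\widetilde{\mc O}(\bar R)}{1-2\varphi}\left(H^{3/2}\sqrt{\frac{1+\varphi D}{\lambda|G|}}+H^2\,\frac{1+D}{\lambda|G|}\right).
\]
\end{corollary}

$\bullet$ \textbf{The model of~\cite{MM}.} Suppose each pair has at least $\overline N$ source agents, each visiting it with probability at least $\lambda$, and at most a fraction $\varepsilon\le1/4$ of them is adversarial. For $\lambda T\ge H$, the corollary gives the error
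\begin{equation}\label{eq:MM}
\widetilde{\mc O}\Big(\bar RH^{3/2}\big(\overline N^{-1/2}+\varepsilon\big)\big/\sqrt{\lambda T}\Big).
\end{equation}
This is a factor $H$ below the bound in~\cite{MM}, and Theorem~\ref{thm:lower} matches it (Appendix~\ref{app:cor}).

$\bullet$ \textbf{Other models.} With $G=\Omega$, the corollary adds $\sqrt{\varphi D/n}$ to the clean rate $1/\sqrt{NT}$ in its first term. The table lists this quantity for $\varepsilon\le1/8$, omitting logarithms.
\begin{center}
\begin{tabular}{lcc}
\toprule
Corrupted data & $D$ & $\sqrt{\varphi D/n}$\\
\midrule
Any $\varepsilon NT$ slots & $\varepsilon NT$ & $\varepsilon$\\
Any $\varepsilon N$ agents & $\varepsilon N$ & $\varepsilon/\sqrt T$\\
$\varepsilon N$ agents, chosen anew in each of $J$ fixed periods & $\varepsilon NJ$ & $\varepsilon\sqrt{J/T}$\\
Every agent, during its own interval of $\varepsilon T$ steps & $N$ & $\sqrt{\varepsilon/T}$\\
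$\varepsilon N$ agents, and also everyone at any $\varepsilon T$ time steps & $\varepsilon(N+T)$ & $\varepsilon\sqrt{1/T+1/N}$\\
$k$ of $\mathrm{poly}(n)$ overlapping groups, at most $\varepsilon N$ agents in all & $k$ & $\sqrt{\varepsilon k/(NT)}$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Proof Sketch for Theorem~\ref{thm:lower}.} We use a homogeneous version of the width. For $G\subseteq\Omega$, let $W_p(G)$ be the minimum in~\eqref{eq:width} when each $w_B$ is a probability vector on $G\setminus B$ and the variance bound is $\E\zeta_j^2\le p$. Put $\Lambda=72\ell^5$. The following lemma is our main technical tool.

\begin{lemma}[Imitating independent contamination]\label{lem:sim}
Let $2^{-\ell}\le p\le1$, let $\theta\le p$ be a power of two, and suppose $W_p(G)>2\Lambda\theta$. Then there is a set $G_0\subseteq G$ with $|G_0|<p/\theta^2$ that has the following property.

Let the slots of $G\setminus G_0$ hold independent observations with laws $P_j$ on a finite set. Choose any symbols $o_j$ and rates $0\le a_j\le\theta/128$. If $\theta<p$, assume that $P_j(o_j)\ge p$. Then a weak adversary for $\Z^{90\ell^2}$, reading and editing only these slots, can bring the law of their reports within total variation distance $2^{-\ell}$ of
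\[
\bigotimes_{j\in G\setminus G_0}\big((1-a_j)P_j+a_j\delta_{o_j}\big).
\]
\end{lemma}

The adversary draws its corrupted set at random. It then tracks the server's posterior on this set, and lies just often enough that each report has the target law given the past. This removes correlations of every order. It fails at a slot that the server has come to believe is clean, so we need a prior under which such beliefs form slowly.

Duality first turns a large width into a prior that no fixed average can detect (Lemma~\ref{lem:spread}). An entropy-regularized decomposition turns this prior into a hierarchy in which shifting the posterior at any level costs a proportional amount of information (Lemma~\ref{lem:tree}). As a result, one hidden set fails at no more than half as many slots as it serves, in expectation. Logarithmically many hidden sets can therefore back each other up (Lemma~\ref{lem:attack}).

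\section{When Does the Corruption Bias Vanish?}
Let $\Omega_x=\{j:\lambda_j(x)>0\}$. A \emph{$q$-random subset} keeps each element independently with probability $q$. Let $q_x(\Z)$ be the largest $q$ for which a $q$-random subset of $\Omega_x$ belongs to $\Z$ with probability at least $0.9$. Put $q(\Z)=\max_xq_x(\Z)$.

\begin{theorem}[Random-subset criterion]\label{thm:vanish}
Suppose that all nonzero $\lambda_j(x)$ lie in $[\lambda,\bar\lambda]$.
\begin{enumerate}
\item[(a)] Let $q'=q(\Z^{180\ell^2})$. Against a strong adversary for $\Z$, with probability at least $1-\delta$, Algorithm~\ref{alg} has error $\widetilde{\mc O}\big(\bar RH^{3/2}\sqrt{q'/\lambda}+\bar RH^2q'/\lambda\big)$.
\item[(b)] For every estimator, some MDP and some weak adversary for $\Z$ cause an error of at least $c\bar R\min\{H,H^2q(\Z)/\bar\lambda\}$ with probability at least $1/4$.
\end{enumerate}
\end{theorem}

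\textbf{Main Takeaway.} Fix $H$, $\lambda$ and the state-action space, and let $n$ grow. Polynomially small error is possible under every polylogarithmic number $k$ of faults if and only if $q(\Z^k)$ is polynomially small for every such $k$. Part (b) is the classical obstruction, and part (a) shows that there is no other. This also explains the vanishing bias in~\cite{MM}: a random set of density much larger than $\varepsilon/T$ touches more than $\varepsilon N$ agents.

\section{Conclusion}
One width describes the price of corruption in federated $Q$-learning across all corruption models and coverage patterns. The characterization has three limitations. First, the two sides of~\eqref{eq:sandwich} differ by a polylogarithmic factor in the number of faults, so it does not locate sharp breakdown points. Second, the algorithm needs the model and the sampling laws, and may take exponential time. Third, the converse is proved for independent sampling. Removing these limitations is open.

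\appendix
\section{Standard Results}
Logarithms and mutual information $I(\cdot\,;\cdot)$ use base $e$. We write $z(F)=\sum_{j\in F}z_j$.

\textbf{(F1) Concentration}~\cite[Theorem 6.21]{LT}. Let $\xi_j$ be independent centered vectors in a finite-dimensional normed space, with $\|\xi_j\|\le b$. Then $\|\sum\xi_j\|\le C(\E\|\sum\xi_j\|+b)\log(2/\delta)$ with probability at least $1-\delta$.

\textbf{(F2) Symmetrization and contraction}~\cite[Lemma 6.3, Theorem 4.12]{LT}. Let $\zeta$ have independent centered coordinates, and let $\zeta'$ be obtained by multiplying them by independent random signs. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, applied coordinatewise. For any finite set of vectors $u$, we have $\E\max_u|\ip{\phi(u)}{\zeta}|\le4\,\E\max_u|\ip{u}{\zeta'}|$.

\textbf{(F3) Change of measure.} $\E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\E_\nu e^f$.

We also use two elementary properties of the width. First, $W_p(G')\ge W_p(G)$ whenever $G'\subseteq G$. Second,
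\begin{equation}\label{eq:homog}
\omega_x(\Z)\le W_{\lambda/H}(G)/\lambda\qquad\text{if }\lambda_j(x)\ge\lambda\text{ on }G.
\end{equation}
To see this, use the weights $w_{B,j}/\lambda_j(x)$. The variable $\lambda\zeta_j/\lambda_j(x)$ is bounded by $1$ and has variance at most $\lambda/H$.

\section{Proof of Theorem~\ref{thm:upper}}
Rescale so that $\bar R=1$, and assume $\omega=\omega(\Z^2)<\infty$. Put $t=C\omega\log(6|\mc S||\mc A|/\delta)$, with $C$ from (F1), and $\kappa=12tH$. Clipping bounds the error by $2H$, so we may assume $\kappa\le1/2$.

$\blacksquare$ \textbf{Two deterministic barriers.} Let $V^*(s)=\max_aQ^*(s,a)$, and define
\[
Q^\pm=Q^*\pm\kappa\big(2H-(Q^*)^2/H\big),\qquad V^\pm=V^*\pm\kappa\big(2H-(V^*)^2/H\big).
\]
The maps $v\mapsto v\pm\kappa(2H-v^2/H)$ are nondecreasing and $2$-Lipschitz on $[-H,H]$. Hence $V^\pm(s)=\max_aQ^\pm(s,a)$. Also $\|V^\pm\|_\infty\le2H$.

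Fix $x$. Let $R$ be its mean reward, and let $\mu$ and $\sigma^2$ be the mean and variance of $V^*$ at the next state. Since $Q^*(x)=(1-\gamma)HR+\gamma\mu$, convexity gives $Q^*(x)^2\le H+\gamma\mu^2$. Therefore
\begin{equation}\label{eq:slack}
\pm(Q^\pm-\mc T^*Q^\pm)(x)=\kappa\Big(2-\frac{Q^*(x)^2-\gamma\mu^2}{H}+\frac{\gamma\sigma^2}{H}\Big)\ge\kappa\rho,\qquad \rho:=1+\frac{\gamma\sigma^2}H .
\end{equation}

$\blacksquare$ \textbf{Concentration of the clean data.} Given $x_j=x$, the target $Y_j^\pm=r_j+\gamma V^\pm(s'_j)$ is bounded by $2H$ and has standard deviation at most $1+2\gamma\sigma$. Moreover, $4H+\sqrt H(1+2\gamma\sigma)\le6H\rho$. So the three vectors with coordinates
\[
\frac{\one\{x_j=x\}-\lambda_j(x)}{\sqrt H},\qquad \frac{\one\{x_j=x\}\big(Y_j^\pm-\mc T^*Q^\pm(x)\big)}{6H\rho}
\]
are allowed in Definition~\ref{def:width}. Apply (F1) to $\xi_j=(w_{A,j}\zeta_j)_{A\in\Z^2}$ in the maximum norm. With probability at least $1-\delta$, for every $x$, all three vectors satisfy $\max_A|\ip{w_A}{\zeta}|\le t$.

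On this event, every clean denominator in~\eqref{eq:update} is at least $1-t\sqrt H\ge1/2$. Every clean weighted average of the $Y_j^\pm$ is then within $12tH\rho=\kappa\rho$ of $\mc T^*Q^\pm(x)$. By~\eqref{eq:slack}, these averages are at most $Q^+(x)$ for $Y^+$, and at least $Q^-(x)$ for $Y^-$.

$\blacksquare$ \textbf{Induction.} We claim that $Q^--\gamma^kH\le Q_k\le Q^++\gamma^kH$. This holds for $k=0$. If $B^*$ is the corrupted set, then
\[
\min_Bd_{B\cup B^*,k}(x)\le Q_{k+1}(x)\le\max_{B'}d_{B^*\cup B',k}(x).
\]
Both sides involve only clean slots, with nonnegative weights. In those slots, $Y^-_j-\gamma^{k+1}H\le Y_{j,k}\le Y^+_j+\gamma^{k+1}H$. The claim follows for $k+1$.

Thus $\|Q_K-Q^*\|_\infty\le2\kappa H+1/n$. Finally, $\omega\ge\|w_\emptyset\|_\infty\ge1/n$, which completes the proof. \qed

\section{Proof of Lemma~\ref{lem:sim}}
If $|G|<p/\theta^2$, take $G_0=G$. From now on assume $|G|\ge p/\theta^2$. Then $\theta^2\ge p/n\ge4^{-\ell}$, so $\theta=2^{-L}$ with $0\le L\le\ell$. For $0\le h\le L$, set
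\[
\theta_h=2^{-h},\qquad \tau_h=\min\{1,\theta_h/p\},\qquad M=\theta|G|/16 .
\]
Note that $\tau_h\ge\theta/p$, and hence $M\tau_h\ge1/16$.

A \emph{profile} is a vector $y\in[0,1]^G$. Its entries will be bounds on overwriting probabilities. Call a finitely supported random profile \emph{spread} if
\begin{equation}\label{eq:spread}
\E f_{F,h}(y)\le e\quad\text{for all }F\subseteq G,\ 0\le h\le L,\qquad
f_{F,h}(y):=\exp\big(\Lambda\tau_h\,(y(F)-\theta_h|F|/4)\big).
\end{equation}

\subsection{From large width to a spread profile}
\begin{lemma}\label{lem:spread}
If $W_p(G)>2\Lambda\theta$, there is a spread random profile with values in
\[
\mc Y=\{y\in[0,1]^G:\ \mathrm{supp}(y)\in\Z,\ \|y\|_1=M\}.
\]
\end{lemma}
\begin{proof}
Suppose not. Then the compact convex hull of the vectors $(f_{F,h}(y))_{F,h}$, $y\in\mc Y$, contains no vector with all entries at most $e$. By separation, there is a probability distribution $\pi$ on the pairs $(F,h)$ such that
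\[
\Psi(z):=\log\sum_{F,h}\pi_{F,h}f_{F,h}(z),\qquad z\in\mathbb R^G,
\]
exceeds $1$ on $\mc Y$. (If $\mc Y$ is empty, any $\pi$ will do.) The function $\Psi$ is smooth, convex and nondecreasing, and $\Psi(0)\le\Psi(\theta\one/4)\le0$. We use it to construct weights of small width.

\textbf{A fractional container for each $B$.} Fix $B\in\Z$. Maximize $\|y\|_1$ over the profiles supported on $B$ with $\Psi(y)\le1$, and let $y^*$ be a maximizer. Then $\|y^*\|_1<M$, since otherwise scaling it down would give a point of $\mc Y$ with $\Psi\le1$.

Slater's condition holds at $0$, so there is a multiplier $t\ge0$ with $t(\Psi(y^*)-1)=0$. Put $u_B=t\nabla\Psi(y^*)\ge0$. For $j\in B\cap G$, the optimality conditions state that
\[
y_j^*<1\ \Rightarrow\ u_{B,j}\ge1,\qquad\qquad y^*_j>0\ \Rightarrow\ u_{B,j}\le1 .
\]
Hence $\ip{u_B}{y^*}\le M$, and at most $M$ slots of $B\cap G$ have $u_{B,j}<1$. By convexity, $\ip{u_B}{z}\le M+t(\Psi(z)-1)$ for every $z$. Taking $z=0$ gives $t\le M$, so
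\begin{equation}\label{eq:dual}
\ip{u_B}{z}\le M\max\{1,\Psi(z)\}\qquad\text{for all }B\text{ and }z.
\end{equation}
Taking $z=\theta\one/4$ gives $\|u_B\|_1\le|G|/4$.

\textbf{The containers fluctuate little.} Let $\zeta$ be allowed in the definition of $W_p$. Since $\tau_h\le1$, we have $\E e^{\pm\tau_h\zeta_j}\le e^{\tau_h^2p}\le e^{\tau_h\theta_h}$. As $\Lambda\ge4$, this yields $\E e^{\Psi(\pm\zeta/\Lambda)}\le1$. By~\eqref{eq:dual},
\[
\E\max_B|\ip{u_B}{\zeta}|\le\Lambda M\,\E\big[1+e^{\Psi(\zeta/\Lambda)}+e^{\Psi(-\zeta/\Lambda)}\big]\le3\Lambda M .
\]
The same bound holds for the symmetrized vector $\zeta'$. By (F2), $\E\max_B|\ip{\min(u_B,1)}{\zeta}|\le12\Lambda M$.

\textbf{The weights.} Start from $\one-\min(u_B,1)$ and set its entries on $B$ to zero. This changes the vector by at most $M$ in $\ell_1$. The result has total mass at least $3|G|/4-M\ge|G|/2$. Normalize it to obtain $w_B$. Then
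\[
W_p(G)\le\frac2{|G|}\Big(\sqrt{p|G|}+12\Lambda M+M+1\Big)\le2\Lambda\theta,
\]
because $\sqrt{p/|G|}\le\theta$ and $1/|G|\le\theta$. This contradicts the hypothesis.
\end{proof}

\subsection{From a spread profile to a stable tree}
A \emph{stable tree} of height $0$ is a leaf carrying a profile whose support belongs to $\Z$. A stable tree of height $h+1$ consists of a root with a profile $y\le\theta_{h+1}\one$, and a probability distribution on finitely many children. Each child is a stable tree of height $h$. Writing $U$ for the random child and $y_U$ for its root profile, we require
\begin{equation}\label{eq:stable}
\E\big\|\big(y-\E[y_U\mid X]\big)_+\big\|_1\le\frac{I(U;X)}{4\ell^2\tau_h}
\end{equation}
for every finitely valued $X$ that is jointly distributed with $U$.

\begin{lemma}\label{lem:tree}
Given the random profile of Lemma~\ref{lem:spread}, there is a stable tree of height $L$ whose root profile is at least $\theta/64$ on a set $G'$ of size at least $|G|/64$.
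\end{lemma}
\begin{proof}
Put $\eta=1/(4\ell)$. For each $h\le L$ we construct a finitely supported law on stable trees of height $h$. Under this law, the root profile $y$ will be spread and will satisfy
\[
(1-2h\eta)M\le\E\|y\|_1\le M .
\]
Lemma~\ref{lem:spread} gives the case $h=0$. Let $\nu$ be the law at height $h<L$.

\textbf{Decomposition.} Put $\Phi(v)=\sum_jv_j\log v_j$ and $\beta=\eta/(2\ell^2\tau_h)$. Among all finite decompositions $\nu=\sum_i\pi_i\nu_i$ into probability measures, with $\pi_i>0$, maximize
\begin{equation}\label{eq:decomp}
\sum_i\pi_i\big[\Phi(v_i)-\beta\,\mathrm{KL}(\nu_i\|\nu)\big],\qquad v_i:=\E_{\nu_i}y .
\end{equation}
The bracket is a continuous function on a finite-dimensional simplex, so Carath\'eodory's theorem gives a maximizer. For each $i$, create a new root with child distribution $\nu_i$ and profile
\[
y_i'=(1-\eta)\,v_i\,\one_{G\setminus F_i},\qquad F_i:=\{j:v_{i,j}>\theta_h/2\}.
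\]
The new law picks this tree with probability $\pi_i$. Clearly $y'_i\le\theta_{h+1}\one$. The new profile is spread, because $y'_i\le v_i$ and each $f_{F,h}$ is convex and nondecreasing.

\textbf{Stability.} Let $U\sim\nu_i$, let $X$ be jointly distributed with $U$, and put $v'=\E[y_U\mid X]$. Splitting $\nu_i$ according to $X$ raises its average divergence from $\nu$ by $I(U;X)$. Since the split cannot increase~\eqref{eq:decomp},
\[
\E\sum_j\Big(v'_j\log\frac{v'_j}{v_{i,j}}-v'_j+v_{i,j}\Big)=\E\Phi(v')-\Phi(v_i)\le\beta I(U;X).
\]
Coordinates with $v_{i,j}=0$ contribute zero. For $a\ge0$ and $b>0$,
\[
a\log\frac ab-a+b\ \ge\ \frac{(b-a)_+^2}{2b}\ \ge\ 2\eta\big((1-\eta)b-a\big)_+ .
\]
Hence $\E\|(y'_i-v')_+\|_1\le\beta I(U;X)/(2\eta)$, which is~\eqref{eq:stable}.

\textbf{Little mass is lost.} We have $\Phi(v_i)\le0$. Since $\|\E_\nu y\|_1\le M\le|G|/e$, Jensen's inequality gives
\[
\Phi(\E_\nu y)\ge-M\log(|G|/M)=-M\log(16/\theta)\ge-M\ell .
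\]
Comparing~\eqref{eq:decomp} with the trivial decomposition, we obtain
\[
\sum_i\pi_i\,\mathrm{KL}(\nu_i\|\nu)\le M\ell/\beta=8\ell^4M\tau_h .
\]
The definition of $F_i$ gives $\theta_h|F_i|/4\le v_i(F_i)/2$. So (F3) and~\eqref{eq:spread} yield $\Lambda\tau_hv_i(F_i)/2\le\mathrm{KL}(\nu_i\|\nu)+1$. Averaging over $i$ and using $1\le16M\tau_h\le\ell^4M\tau_h$,
\[
\sum_i\pi_iv_i(F_i)\le18\ell^4M/\Lambda=\eta M .
\]
The expected mass therefore drops by at most $2\eta M$, which completes the induction.

At height $L$, some tree has root mass at least $M/2=\theta|G|/32$, with entries at most $\theta$. The entries below $\theta/64$ contribute at most $\theta|G|/64$. So at least $|G|/64$ entries are at least $\theta/64$.
\end{proof}

\subsection{From a stable tree to an attack}
\begin{lemma}\label{lem:attack}
Take the tree and the set $G'$ of Lemma~\ref{lem:tree}, and let $P_j,o_j,a_j$ be as in Lemma~\ref{lem:sim}. A weak adversary for $\Z^{2\ell}$, reading and editing only $G'$, can bring the reports on $G'$ within total variation distance $|G'|4^{-\ell}$ of the target product law.
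\end{lemma}
\begin{proof}
Put $a=\theta/128$. Draw $2\ell$ independent root-to-leaf paths, and corrupt the union of the supports of their leaves. Write a path as $U_L,\dots,U_0$, indexed by height, so that $U_h$ determines $U_{h+1}$. Let $X=(X_j)_{j\in G'}$ be the reports.

\textbf{The attack.} Suppose the joint law of the paths and of $X_{<j}$ has been defined. For each path, define \emph{capacities} from the leaf upward:
\[
c_{j,0}=y_{U_0,j},\qquad \bar c_{j,h+1}=\E[c_{j,h}\mid U_{h+1},X_{<j}],\qquad c_{j,h+1}=\min\{y_{U_{h+1},j},\ \bar c_{j,h+1}\}.
\]
Call the path \emph{available} at $j$ if $c_{j,L}\ge a$. This event depends only on $X_{<j}$. If no path is available, leave slot $j$ alone. Otherwise \emph{use} the first available path, and define from the root downward
\[
\alpha_{j,L}=a_j,\qquad \alpha_{j,h}=\alpha_{j,h+1}\,c_{j,h}/\bar c_{j,h+1}\qquad(0/0=0).
\]
Induction and the tower property give
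\begin{equation}\label{eq:rates}
0\le\alpha_{j,h}\le c_{j,h}\le\theta_h,\qquad \E[\alpha_{j,0}\mid U_h,X_{<j}]=\alpha_{j,h}.
\end{equation}
Overwrite slot $j$ by $o_j$ with probability $\alpha_{j,0}$. This is permitted, since $\alpha_{j,0}=0$ outside the support of the leaf. By~\eqref{eq:rates} with $h=L$, whenever some path is available, the law of $X_j$ given $X_{<j}$ is exactly $(1-a_j)P_j+a_j\delta_{o_j}$.

\textbf{Information leaked about one path.} The likelihood of each report depends on at most one path, which is selected by the earlier reports. The paths are therefore conditionally independent given $X_{<j}$. In particular, a report carries no conditional information about a path that it does not use.

Fix a history at which a given path is used at $j$. Given $U_h$, the report has law $(1-\alpha_{j,h})P_j+\alpha_{j,h}\delta_{o_j}$. We bound the conditional mutual information between $U_h$ and $X_j$ in two cases.
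\begin{itemize}
\item If $\theta_h<p$, then $\theta<p$ and so $P_j(o_j)\ge p$. The information is at most the mean $\chi^2$ divergence of this law from $P_j$. That is at most $\E[\alpha_{j,h}^2\mid X_{<j}]/p\le a\theta_h/p=a\tau_h$.
\item If $\theta_h\ge p$, then $\tau_h=1$. The information is at most the entropy of the decision to overwrite. That is at most $a\log(e/a)\le2\ell a$, since $a\ge2^{-\ell-7}$.
\end{itemize}
Let $\mathsf u$ be the expected number of slots at which the path is used. By the chain rule,
\begin{equation}\label{eq:leak}
I(U_h;X\mid U_{h+1})\le I(U_h;X)\le2\ell a\tau_h\mathsf u .
\end{equation}

\textbf{Failures of one path.} Put $g_{j,h}=y_{U_h,j}-c_{j,h}\ge0$. Then $g_{j,0}=0$ and
\[
g_{j,h+1}\le\big(y_{U_{h+1},j}-\E[y_{U_h,j}\mid U_{h+1},X_{<j}]\big)_++\E[g_{j,h}\mid U_{h+1},X_{<j}].
\]
By Jensen's inequality, replacing $X_{<j}$ by $X$ can only increase the expectation of the first term. Sum over $j$ and $h$, and apply~\eqref{eq:stable} conditionally on $U_{h+1}$. With~\eqref{eq:leak}, this gives
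\[
\E\sum_{j\in G'}g_{j,L}\le\sum_{h=0}^{L-1}\frac{I(U_h;X\mid U_{h+1})}{4\ell^2\tau_h}\le\frac{a\mathsf u}2 .
\]
The root profile is at least $2a$ on $G'$, so $g_{j,L}\ge a$ wherever the path is unavailable. The expected number of such slots is thus at most $\mathsf u/2$.

\textbf{All paths together.} Let $A_k$ be the expected number of slots at which the first $k$ paths are all unavailable, with $A_0=|G'|$. Path $k$ is used only where its predecessors are unavailable, so it has $\mathsf u\le A_{k-1}$. Hence $A_k\le A_{k-1}/2$ and $A_{2\ell}\le|G'|4^{-\ell}$. The reports can be coupled to agree with the target product law until the first slot with no available path. The lemma follows.
\end{proof}

\textbf{Completion of the proof of Lemma~\ref{lem:sim}.} Apply Lemmas~\ref{lem:spread} and~\ref{lem:tree}, and remove $G'$ from $G$. The width $W_p$ of the remainder is no smaller. So we may repeat until fewer than $p/\theta^2$ slots remain, and these form $G_0$. Each step removes at least a fraction $1/64$, and $n\le2^\ell$, so there are at most $45\ell$ steps.

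Run the attack of Lemma~\ref{lem:attack} independently on each removed set. This uses at most $90\ell^2$ members of $\Z$. The total variation errors add up to at most $n4^{-\ell}\le2^{-\ell}$. \qed

\section{Proof of Theorem~\ref{thm:lower}: Fundamental Lower Bound}\label{app:lower}
$\blacksquare$ \textbf{Construction of two instances.} Fix a pair $x=(s,a)$, a state $s^\circ\ne s$, and $0<\Delta\le1/H$. Every pair other than $x$ pays $0$ and leads to $s^\circ$. In instance $i\in\{0,1\}$, the pair $x$ pays $\bar R$. It leads to $s^\circ$ with probability $p_i=1/H+i\Delta$, and to $s$ otherwise. Then $Q_i^*(x)=\bar R/(1-\gamma+\gamma p_i)$, so
\begin{equation}\label{eq:gap}
Q_0^*(x)-Q_1^*(x)\ge\gamma\bar RH^2\Delta/6\ge\bar RH^2\Delta/8 .
\end{equation}
Let $P_j^i$ be the law of slot $j$ in instance $i$. Let $o^0$ be the observation $(x,\bar R,s^\circ)$, and let $o^1$ be $(x,\bar R,s)$. Then $P_j^1-P_j^0=\lambda_j(x)\Delta(\delta_{o^0}-\delta_{o^1})$, and therefore
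\begin{equation}\label{eq:equal}
(1-a_j)P_j^0+a_j\delta_{o^0}=(1-a_j)P_j^1+a_j\delta_{o^1}\qquad\text{for}\quad a_j=\frac{\lambda_j(x)\Delta}{1+\lambda_j(x)\Delta}.
\end{equation}

$\blacksquare$ \textbf{Attack strategy.} Choose $x$ with $\omega_x(\Z)=\omega(\Z)$. Let $u$ be the largest power of two not exceeding $\min\{1/H,\omega(\Z)/(4\Lambda)\}$, and put $\Delta=u/(256\ell)$. For $1\le b\le\lceil\log_2(100n)\rceil$, define
\[
G^{(b)}=\{j:\ 2^{-b}<\lambda_j(x)\le2^{1-b}\}.
\]
There are at most $\ell$ such groups. Fix one, and put $\lambda=2^{-b}$, $p=\lambda/H$ and $\theta=\lambda u$. We check the hypotheses of Lemma~\ref{lem:sim}.
\begin{itemize}
\item We have $p\ge1/(200nH)\ge2^{-\ell}$ and $\theta\le p$.
\item By~\eqref{eq:homog}, $W_p(G^{(b)})\ge\lambda\omega(\Z)>2\Lambda\theta$.
\item We have $a_j\le2\lambda\Delta\le\theta/128$, and $P_j^i(o^i)\ge p$ for both $i$, since $H\ge4$.
\end{itemize}
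In instance $i$, apply the lemma with the symbol $o^i$, independently in each group. The exceptional sets $G_0$ are the same in both instances. In total, at most $90\ell^3$ members of $\Z$ are used.

$\blacksquare$ \textbf{From indistinguishability to estimation error.} The reports fall into three independent parts.
\begin{itemize}
\item On the attacked slots, both instances are within $\ell2^{-\ell}\le0.01$ of the same law, by~\eqref{eq:equal}.
\item The exceptional set of a group has fewer than $1/(H\lambda u^2)$ slots. Each has $\mathrm{KL}(P^1_j\|P^0_j)\le2\lambda\Delta^2/(p_0(1-p_0))\le3\lambda H\Delta^2$. The total divergence over all groups is at most $3\ell\Delta^2/u^2$. By Pinsker's inequality, these slots contribute less than $0.01$ in total variation.
\item Slots outside all groups have $\lambda_j(x)\le1/(100n)$, and together contribute at most $0.01$.
\end{itemize}
The two laws of the reports are thus within total variation distance $1/2$. So every test between the instances errs with probability at least $1/4$ on one of them. Apply this to the test that picks the instance whose $Q^*(x)$ is closer to $\widehat Q(x)$. By~\eqref{eq:gap}, when it errs, the estimation error is at least
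\[
\bar RH^2\Delta/16\ge c\,\ell^{-6}\bar R\min\{H,H^2\omega(\Z)\}.
\]
This proves the theorem. \qed

\section{Proofs of Corollary~\ref{cor:entropy} and Theorem~\ref{thm:vanish}}\label{app:cor}
\textbf{Proof of Corollary~\ref{cor:entropy}.} Within $G$, each member of $\Z^2$ lies in one of at most $e^{2D}$ sets $F$ of size at most $2\varphi|G|$. Give it the uniform weights on $G\setminus F$. We have $\E|\zeta(G)|\le\sqrt{p|G|}$. Bernstein's inequality and a union bound give
\[
\E\max_F|\zeta(F)|\le C\big(\sqrt{p\varphi|G|(1+D)}+1+D\big).
\]
Dividing by $(1-2\varphi)|G|$ bounds $W_p(G)$ for $\Z^2$. Now apply~\eqref{eq:homog} and Theorem~\ref{thm:upper}. For~\eqref{eq:MM}, let $G$ consist of the slots of the $N_x\ge\overline N$ sources of $x$, with $\varphi=\varepsilon$ and $D=\varepsilon N_x\log(e/\varepsilon)$. \qed

\textbf{Tightness of~\eqref{eq:MM}.} Let $x$ have exactly $\overline N$ sources, each with $\lambda_j(x)=\lambda$, and let any $k\le\overline N/2$ of them be corruptible. Keep only the sets of exactly $k$ sources in~\eqref{eq:width}. Average a scheme over all permutations of the sources and of the slots within each source. By convexity, uniform weights are optimal.

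Take $\zeta_j=\pm\sqrt{\lambda/H}$. For a fixed $B$, Khintchine's inequality shows that the sum of the remaining $\zeta_j$ has mean absolute value at least $c\sqrt{\overline NT\lambda/H}$. Alternatively, form $k$ pairs of sources, and let $B$ take the source with the smaller sum from each pair. The remaining sum then has mean at least $ck\sqrt{T\lambda/H}$. Hence
\[
\omega_x\ge c\big(\overline N^{-1/2}+k/\overline N\big)\big/\sqrt{H\lambda T}.
\]
Theorem~\ref{thm:lower} with $k=\lfloor\varepsilon\overline N/m\rfloor$ now matches~\eqref{eq:MM} up to polylogarithmic factors.

\textbf{Proof of Theorem~\ref{thm:vanish}.} (a) We may assume $q'\le1/256$, since otherwise clipping gives the claim. As the empty set is corruptible, $q'\ge1/(10n)$. Choose a power of two $\theta\in(128q',256q']$. Then $2^{-\ell}\le\theta\le1$. Below, widths refer to $\Z^2$.

Suppose that $W_\theta(\Omega_x)>2\Lambda\theta$ for some $x$. Apply Lemma~\ref{lem:sim} with $p=\theta$, $P_j=\delta_0$, $o_j=1$ and $a_j=\theta/128$. The set of slots that report $1$ always belongs to $\Z^{180\ell^2}$. Also, a $(\theta/128)$-random set meets $G_0$ with probability at most $1/128$. So a $(\theta/128)$-random subset of $\Omega_x$ belongs to $\Z^{180\ell^2}$ with probability at least $1-2^{-\ell}-1/128>0.9$. This contradicts $\theta/128>q'$.

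Hence $W_\theta(\Omega_x)\le2\Lambda\theta$ for all $x$. Rescaling $\zeta$ gives, for every $p$,
\[
W_p(\Omega_x)\le\max\{1,\sqrt{p/\theta}\}\,W_\theta(\Omega_x)\le2\Lambda\big(\theta+\sqrt{p\theta}\big).
\]
The claim follows from~\eqref{eq:homog} and Theorem~\ref{thm:upper}.

(b) Use the instances of Appendix~\ref{app:lower}, with $q_x(\Z)=q(\Z)$ and $\Delta=\min\{1/H,q(\Z)/\bar\lambda\}$. Draw a set that contains each $j$ independently with probability $a_j\le q(\Z)$. It belongs to $\Z$ with probability at least $0.9$. If it does, overwrite it by $o^i$ in instance $i$, and otherwise do nothing. By~\eqref{eq:equal}, the two laws of the reports are within total variation distance $0.2$. The claim follows from~\eqref{eq:gap} as before. \qed

\end{document}
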